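# The optimal size of reduced-order models for multiobjective optimization of elliptic PDEs with individual gradient tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pareto critical set of a PDE-constrained problem can be enclosed using a reduced-order model, provided that the gradient of each objective is reproduced up to an individual tolerance $\epsilon_i$. In this article, we determine how small such a model can be. We consider any number $k$ of tracking objectives for a diffusion-reaction equation with $n\ge2$ free piecewise constant diffusion coefficients and one fixed one, in the worst case over subdomains and normalized data. Let $L_i=\log(1/\epsilon_i)$. For Petrov–Galerkin models, the optimal dimension is, up to constant factors, the smallest $N$ such that the numbers $L_i^n$ exceeding $N$ sum to at most $N^2$. For equal tolerances this is $\min\{\sqrt{kL^n},L^n\}$. The order is attained by stable models whose trial and test spaces differ by an arbitrarily small fixed angle. For Galerkin models, the optimal order is $\max_iL_i^n$.

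## 1 Introduction

When several objectives compete, one usually wants the whole set of optimal compromises. Continuation methods [6] trace this set using a large number of gradient evaluations. If each evaluation requires the solution of a partial differential equation (PDE), it is natural to pass to a reduced-order model (ROM). Building on [13], Banholzer, Gebken, Dellnitz, Peitz and Volkwein [1] showed that a bound $\epsilon_i$ on the error of each gradient yields a tight superset of the Pareto critical set. They enforce these bounds with a greedy Galerkin reduced basis, and they adjust the $\epsilon_i$ individually to control the enclosure. The dimension of the ROM governs the cost of every continuation step. This raises the question of how far it can be lowered, and what each additional objective costs.

For $n$ affine parameters, the Kolmogorov widths of the solution manifold are at most $C\exp(-cN^{1/n})$ [3, 11]. This leads to the dimension $O(\log(1/\epsilon)^n)$, with improvements in special geometries [3]. Primal-dual corrections [8] replace errors by products of errors, which changes only the constant in this bound. Goal-oriented approaches optimize the basis [5] or the reduced matrices [10], and [10] also studies when such matrices come from a projection. Entropy lower bounds for the outputs of ROMs for transport problems are given in [14]. The algebraic result closest to ours is due to Boralevi et al. [4]: uniform determinantal representations of one polynomial of degree $L$ in $n\ge2$ variables have optimal size of order $L^{n/2}$. We use their construction from two trees of monomials, which is related to the evaluation scheme in [12]. That result does not address stable projections of a PDE, or several functions that share one system and require different accuracies.

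In this article, we find the worst-case optimal dimension, up to constants, for any number of objectives and any tolerances in $(0,1/e]$. We treat the problem of [1] without advection, with the reaction coefficient and one diffusion coefficient fixed (Section 2). We construct Petrov–Galerkin models, arbitrarily close to Galerkin models, in which all objectives share one correction system (Section 3). We then show that no projection has a smaller order, and that Galerkin models cannot achieve this saving (Section 4). For a fixed number of objectives, the optimal dimension is of the order of the square root of the Galerkin dimension.

## 2 Reduced-order models with inexact objective gradients

In this section, we introduce the problem, state the results and collect some facts about the dependence on the parameter.

### 2.1 Multiobjective optimization of an elliptic PDE

Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, and let $V=H^1(\Omega)$ and $H=L^2(\Omega)$ carry their usual inner products $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$. Fix $n\ge2$ and a compact box $U\subset(-1,\infty)^n$ with $0$ in its interior. An *instance* consists of

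- a partition of $\Omega$ into measurable sets $\Omega_0,\dots,\Omega_n$, each containing a ball, and
- a source $f$ and desired states $y_1,\dots,y_k$ in the unit ball of $H$.

For $u\in U$, set $\kappa_0=1$ and $\kappa_j=1+u_j$. The state $S(u)\in V$ solves
$$a(u;S(u),v):=\sum_{j=0}^n\kappa_j\int_{\Omega_j}\nabla S(u)\cdot\nabla v\,dx+\langle S(u),v\rangle=\langle f,v\rangle\qquad\forall v\in V,$$
and the objectives are $J_i(u)=\frac12\|S(u)-y_i\|_H^2$. We omit the parameter cost of [1], since every ROM reproduces it exactly.

Define $T_j$ by $(T_jy,v)=\int_{\Omega_j}\nabla y\cdot\nabla v\,dx$ for $j\ge1$, and let $T_0=I-\sum_{j\ge1}T_j$. These operators on $V$ are symmetric and nonnegative. For $g\in H$, define $\hat g\in V$ by $(\hat g,v)=\langle g,v\rangle$, so that $\|\hat g\|_V\le\|g\|_H$. Then
$$S(u)=A(u)^{-1}\hat f,\qquad A(u)=\sum_{j=0}^n\kappa_jT_j=I+\sum_{j=1}^nu_jT_j .$$

**Definition 2.1.** A *ROM of dimension $N\ge1$* is a pair of $N$-dimensional subspaces $V^r,W^r\subset V$ such that, for every $u\in U$, there is exactly one $S^r(u)\in V^r$ with
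$$a(u;S^r(u),w)=\langle f,w\rangle\qquad\forall w\in W^r.$$
Its objectives are $J_i^r=\frac12\|S^r-y_i\|_H^2$. Its *gap* is $\|P_{V^r}-P_{W^r}\|$, where $P$ denotes orthogonal projection in $V$. It is *$\epsilon$-accurate* if
$$\sup_{u\in U}|\nabla J_i(u)-\nabla J_i^r(u)|\le\epsilon_i,\qquad i=1,\dots,k.\tag{1}$$

Condition (1) is the hypothesis of the continuation methods in [1]. It implies that every point at which a convex combination of the $\nabla J_i$ vanishes lies in their superset
$$P_2^r=\Big\{u:\ |DJ^r(u)^\top\alpha|\le\alpha^\top\epsilon\ \text{ for some }\alpha\ge0\text{ with }\textstyle\sum_i\alpha_i=1\Big\}.$$

**Remark 2.2.** Gap $0$ means Galerkin projection, and gap at most $1$ is no restriction. Let $\kappa_-$ and $\kappa_+$ be the extreme values of the $\kappa_j$ on $U$. If the gap is $\theta$, then $a(u;v,P_{W^r}v)\ge(\kappa_--\theta\kappa_+)\|v\|_V^2$ for $v\in V^r$. Hence ROMs with a small gap are uniformly inf-sup stable. The gradient formula of [1] remains valid if the reduced adjoints are sought in $W^r$ and tested with $V^r$. ∎

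### 2.2 The smallest reduced dimension

**Definition 2.3.** Let $\epsilon\in(0,1/e]^k$, $L_i=\log(1/\epsilon_i)$ and $\theta\in[0,1]$. Let $N_\theta(\epsilon)$ be the smallest $N$ such that every instance has an $\epsilon$-accurate ROM of dimension at most $N$ and gap at most $\theta$. Let
$$h(\epsilon):=\min\Big\{N\in\mathbb N:\ \sum_{i:\,L_i^n>N}L_i^n\le N^2\Big\}.$$

Our main result shows that these two numbers have the same order.

**Theorem 2.4.** *For every $\theta\in(0,1]$, every $k\ge1$ and every $\epsilon\in(0,1/e]^k$,*
$$c\,h(\epsilon)\le N_\theta(\epsilon)\le C_\theta\,h(\epsilon).$$
*Here $c>0$ depends only on $d,n,U$, and $C_\theta$ only on $d,n,U,\theta$. The ROMs in the upper bound can be chosen such that also $\sup_U\|S-S^r\|_V\le\exp(-h(\epsilon)^{1/n})$. The lower bound holds for one partition and one source, independent of $k$, $\epsilon$ and $\theta$.*

*Proof.* See Sections 3.2 and 4.2. □

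The next theorem shows that the gap cannot be dispensed with.

**Theorem 2.5.** *Let $L_{\max}=\max_iL_i$. With constants $c,C>0$ depending only on $d,n,U$,*
$$N_0(\epsilon)\le CL_{\max}^n\qquad\text{and}\qquad N_\theta(\epsilon)\ge c\min\{L_{\max},\log(1/\theta)\}^n\quad\text{for }\theta\in[0,1].$$
*In particular, $N_0(\epsilon)$ has order $L_{\max}^n$.*

*Proof.* See Section 4.3. □

**Example 2.6.** If all $L_i$ equal $L$, then $h=\lceil\min\{\sqrt{kL^n},L^n\}\rceil$. For fixed $k$ and $\theta>0$, the best gradient error at dimension $N$ is thus $\exp(-\Theta(N^{2/n}))$, compared with $\exp(-\Theta(N^{1/n}))$ for Galerkin models. The advantage disappears when $k$ reaches the order $L^n$.

If $L_1=L$ and $L_i\le\sqrt L$ for $i\ge2$, then $h=\lceil L^{n/2}\rceil$, however large $k$ is. For Galerkin models, relaxing all tolerances but one never changes the worst-case order. ◇

### 2.3 Holomorphic dependence on the parameter

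Let $\Delta=\{t\in\mathbb R^n:t\ge0,\ \sum_jt_j\le1\}$. For $t\in\Delta$, set $t_0=1-\sum_{j\ge1}t_j$ and $\ell_t(u)=1+t\cdot u=\sum_{j=0}^nt_j\kappa_j$. For $0<\delta\le1$, let $\Delta_\delta$ be the closed $\delta$-neighborhood of $\Delta$ in $\mathbb C^n$, and let
$$D_\delta=\{u\in\mathbb C^n:1+\zeta\cdot u\ne0\ \ \forall\zeta\in\Delta_\delta\}=\{u:|\ell_t(u)|>\delta|u|\ \ \forall t\in\Delta\}.$$
This is a bounded star-shaped domain. Its closure lies in $D_{\delta/2}$, and it contains $U$ if $\delta$ is small. On $D_\delta$ we have $|\ell_t(u)|\ge\max\{\delta|u|,1-|u|\}\ge\delta/2$.

We extend inner products bilinearly to complex functions. For a unit vector $v$ we have $(A(u)v,\bar v)=\ell_t(u)$ with $t_j=(T_jv,\bar v)$, and this $t$ lies in $\Delta$. Therefore $A(u)^{-1}$ and every Galerkin solution operator are holomorphic on $D_\delta$, with norm at most $2/\delta$.

We use the classical two-constants inequality. If $D\subset\mathbb C^n$ is a domain, $Q\subset D$ a real box with interior and $E\subset D$ compact, then there is $\sigma\in(0,1)$ with
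$$\sup_E|g|\le\big(\sup_Q|g|\big)^\sigma\big(\sup_D|g|\big)^{1-\sigma}\tag{2}$$
for all bounded holomorphic $g$. By duality, this also holds for $V$-valued $g$. From now on, $c$ and $C$ may depend on $d,n,U,\delta$, whereas $C_n$ depends only on $n$. The following estimate is standard (cf. [3]).

**Lemma 2.7.** *Let $V_p$ be spanned by the Taylor coefficients of $S$ at $0$ of degree less than $p$, and let $S_p$ be the Galerkin solution in $V_p$. Then $\dim V_p\le p^n$ and $\|S-S_p\|_V\le Ce^{-cp}\|\hat f\|_V$ on $D_\delta$.*

*Proof.* The coefficients satisfy $s_0=\hat f$ and $s_\nu=-\sum_{j:\nu_j>0}T_js_{\nu-e_j}$. Projecting this recursion shows that $S-S_p$ vanishes to order $p$ at $0$. It is bounded by $4\|\hat f\|_V$ for $|u|\le1/2$, and hence by $4\cdot2^{-p}\|\hat f\|_V$ for $|u|\le1/4$. Now apply (2) in $D_{\delta/2}$. □

## 3 Construction of small Petrov–Galerkin models

In this section, we prove the upper bound in Theorem 2.4. A Taylor space handles the objectives with large tolerances. The remaining errors are corrected by one additional linear system, which we then embed into the PDE.

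### 3.1 Simultaneous approximation by one linear system

An $N\times N$ system has about $N^2$ entries. The following lemma shows that a fixed fraction of this capacity can be divided among outputs of different degrees, with control of all norms.

**Lemma 3.1.** *Let $0<\tau<1$. Let $N\ge2$ and $l_1,\dots,l_q$ be powers of two with $l_i^n\ge N$ and $\sum_il_i^n\le N^2$. Let $G_1,\dots,G_q$ be power series in $n$ variables with coefficients in $[-1,1]$. Then there are $M\le C_nN$, strictly lower triangular matrices $E_0,\dots,E_n\in\mathbb R^{M\times M}$ and vectors $b_0,\dots,b_q\in\mathbb R^M$ with the following properties, where $K=\exp(C(n,\tau)\log^2(2N))$:*

*(a) $\|E_0\|\le\tau$, $\|E_j\|\le1$ for $j\ge1$, and $|b_i|\le K$.*

*(b) The polynomial $\tilde G_i(w)=b_i^\top(I-E_0-\sum_{j\ge1}w_jE_j)^{-1}b_0$ has coefficients bounded by $K$. They agree with those of $G_i$ for all exponents in $[0,l_i)^n$.*

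*Proof.* See Appendix A. □

To obtain almost symmetric systems, we expand around many points of $\Delta$. This rests on the duality theorem of Martineau and Aizenberg; see [2, Chapter 3] or [7, Section 4.7].

**Theorem 3.2.** *Let $E\subset\mathbb C^n$ be compact and convex with $0\in E$, and let $E^*=\{u:1+\zeta\cdot u\ne0\ \forall\zeta\in E\}$. The Fantappiè transform, which maps $\mu$ to the function $u\mapsto\mu\big(\zeta\mapsto(1+\zeta\cdot u)^{-1}\big)$, is a topological isomorphism from the strong dual of $\mathcal O(E)$ onto $\mathcal O(E^*)$.*

**Lemma 3.3.** *Let $\tau=n(2n+4)\delta\le1/4$. Let $N\in\mathbb N$, $L_i^n\ge N$ and $\sum_{i=1}^qL_i^n\le N^2$. Let $g_1,\dots,g_q$ be holomorphic on $D_\delta$, real at real points and bounded by $\omega$. Then there are $M\le CN$, vectors $b_0,\dots,b_q\in\mathbb R^M$ and real matrices $\Theta_j,R_j$ such that, with*
$$B(u)=\sum_{j=0}^n\kappa_j(\Theta_j+R_j),\qquad K=\exp(C\log^2(2N)),$$
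*the following holds:*

*(a) The $\Theta_j$ are diagonal, $\Theta_j\ge\delta I$, $\sum_j\Theta_j=I$ and $\|R_j\|\le(n+1)\tau$.*

*(b) $|b_i|\le K\sqrt\omega$ for all $i$.*

*(c) On $D_{4\tau}$, the matrix $B$ is invertible, and $\tilde g_i=b_i^\top B^{-1}b_0$ satisfies $|g_i-\tilde g_i|\le K\omega e^{-L_i}$.*

*Proof.* Apply Theorem 3.2 to $E=\Delta_\delta$. The functional representing $g_i$ is bounded by $C\omega$ with respect to the supremum norm on $\Delta_{2\delta}$. By the Hahn–Banach theorem, there is a complex measure $\mu_i$ on $\Delta_{2\delta}$ of total variation at most $C\omega$ with
$$g_i(u)=\int\frac{d\mu_i(\zeta)}{1+\zeta\cdot u},\qquad u\in D_{2\delta}.$$
Let $\mathcal T$ be a finite $\delta$-net in $\{t\in\Delta:t_0,\dots,t_n\ge\delta\}$. Every point of $\Delta_{2\delta}$ is within $(2n+4)\delta$ of some $t\in\mathcal T$, and we divide $\Delta_{2\delta}$ into Borel pieces accordingly. For $\zeta$ in the piece of $t$ and $u\in D_{4\tau}$,
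$$\frac1{1+\zeta\cdot u}=\frac1{\ell_t(u)}\sum_\nu\frac{|\nu|!}{\nu!}\Big(\frac{t-\zeta}{\tau}\Big)^\nu w_t^\nu,\qquad w_t=\frac{\tau u}{\ell_t(u)}.$$
Here $|w_t|\le1/4$, and the coefficient of $w_t^\nu$ in the sum has modulus at most $1$. Integration gives
$$g_i=\sum_{t\in\mathcal T}\ell_t^{-1}G_{i,t}(w_t),$$
where the power series $G_{i,t}$ have coefficients bounded by $C\omega$. Since $g_i$ is real at real points, we may replace these coefficients by their real parts.

Choose powers of two $l_i\in[4L_i,8L_i)$ and $N'\in[8^{n/2}N,4^nN]$. For each $t$, apply Lemma 3.1 with $N'$ to the series $G_{i,t}/(C\omega)$, and multiply all resulting vectors by $\sqrt{C\omega}$. For $|w|\le1/4$, the error in $G_{i,t}$ is at most $CK\omega4^{-l_i}$. Moreover,
$$\ell_t^{-1}\Big(I-E_0-\sum_{j\ge1}w_{t,j}E_j\Big)^{-1}=B_t^{-1},\qquad B_t=\ell_tI-\ell_tE_0-\tau\sum_{j\ge1}(\kappa_j-\kappa_0)E_j .$$
The matrix $B_t$ is triangular with diagonal entries $\ell_t$. It has the form (a) with $\Theta_j=t_jI$. The direct sum over $t\in\mathcal T$ proves the claim. □

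### 3.2 Proof of the upper bound in Theorem 2.4

We fix a small $\delta>0$, depending only on $n,U,\theta$. Set $\delta'=4n(2n+4)\delta$ and $\delta''=4n(2n+4)\delta'$, and require $\delta''\le1$ and $U\subset D_{\delta''}$. Further smallness conditions appear in Step 3.

The case $f=0$ is trivial. Otherwise, note that
$$J_i^r-J_i=\tfrac12\big(\|S^r\|_H^2-\|S\|_H^2\big)-\langle S^r-S,y_i\rangle.\tag{3}$$
We will bound the gradient of each term by $\epsilon_i/2$. For fixed spaces, both terms and the state error are homogeneous in $f$. We may therefore scale $f$ up and assume $\|\hat f\|_V=1$. The norm $\|f\|_H$ will not be used.

Let $N=h(\epsilon)$ and $L_1\ge\dots\ge L_k$. Let $q$ be the number of indices with $L_i^n>N$. Then
$$q\le N,\qquad\sum_{i\le q}L_i^n\le N^2,\qquad\epsilon_i\ge e^{-N^{1/n}}\ \text{ for }i>q.$$
Set $p=\lceil\Lambda N^{1/n}\rceil$ and $\omega=e^{-cp}$, with $c$ from Lemma 2.7. We write $K$ for factors of the form $\exp(C\log^2(2p))$, with $C$ independent of $\Lambda\ge1$. For a sufficiently large constant $\Lambda$, each of the finitely many such factors below satisfies
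$$K\omega^{1/8}\le\min\{\tfrac14e^{-N^{1/n}},\sqrt\delta\}.\tag{4}$$
If $q=0$, the Galerkin model on $V_p$ suffices by Lemma 2.7 and Cauchy's estimate. So let $q\ge1$.

*Step 1: The linear terms.* Choose orthonormal $\phi_1,\dots,\phi_q\in V$ with $\hat y_i\in\operatorname{span}\{\phi_1,\dots,\phi_i\}$. Apply Lemma 3.3 to $g_i=(S-S_p,\phi_i)$, and set
$$Z=S_p+\sum_{i=1}^q\tilde g_i\phi_i .$$
On $D_{\delta'}$ we have $\|Z-S\|_V\le K\omega$. Since the $L_i$ decrease, we also have
$$|\langle Z-S,y_i\rangle|=\Big|\sum_{j\le i}(\tilde g_j-g_j)(\phi_j,\hat y_i)\Big|\le K\omega e^{-L_i},\qquad i\le q.\tag{5}$$

*Step 2: The quadratic term.* The span of the functions $\cos(\pi jx_1)$, $0\le j\le p^n+2q$, contains a function $\phi_0$ with $\|\phi_0\|_V=1$ that is $H$-orthogonal to $V_p$, to $\phi_1,\dots,\phi_q$ and to $y_1,\dots,y_q$. It satisfies $\|\phi_0\|_H\ge1/K$.

The function $\varrho=\langle S,S\rangle-\langle Z,Z\rangle$ is holomorphic on $D_{\delta'}$, and $|\varrho|\le\gamma/2$ there for some $\gamma=K\omega$. Hence
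$$g_0=\sqrt{\gamma+\varrho}\,/\,\|\phi_0\|_H$$
is holomorphic, real at real points and bounded by $K\omega^{1/2}$. Apply Lemma 3.3 to this single function, with $\delta'$ and $L_1$, and set $\tilde S=Z+\tilde g_0\phi_0$. On $D_{\delta''}$ we obtain $\|\tilde S-S\|_V\le K\omega^{1/2}$ and
$$|\langle\tilde S,\tilde S\rangle-\langle S,S\rangle-\gamma|=|\tilde g_0^2-g_0^2|\,\|\phi_0\|_H^2\le K\omega e^{-L_1}.$$
Estimate (5) remains true for $\tilde S$. For $i>q$ we use $|\langle\tilde S-S,y_i\rangle|\le K\omega^{1/2}$. By Cauchy's estimate and (4), both terms in (3), with $\tilde S$ in place of $S^r$, have gradients of norm at most $\epsilon_i/4$ on $U$.

Taking the direct sum of the two systems, we can write
$$\tilde S(u)=S_p(u)+\mathcal C\,B(u)^{-1}b,\qquad\mathcal C:\mathbb R^M\to V,\quad M\le CN.$$
Here $|b|,\|\mathcal C\|\le\eta^2$ for some $\eta=K\omega^{1/8}\le\sqrt\delta$. The matrix $B$ has the form in Lemma 3.3, with $\Theta_j\ge\delta I$, $\sum_j\Theta_j=I$ and $\|R_j\|\le C_n\delta$.

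*Step 3: Trial and test spaces.* Let $X=V_p\oplus\mathbb R^M$ and $P=P_{V_p}$. We want the reduced matrices and right-hand side to be
$$\hat A_j=PT_jP\oplus(\Theta_j+R_j),\qquad\hat b=(\hat f,b).$$
The system $\sum_j\kappa_j\hat A_jz=\hat b$ has the unique solution $z=(S_p,B^{-1}b)$. Define $\Phi_*,\Psi_*:X\to V$ by
$$\Phi_*(v,x)=v+\mathcal Cx,\qquad\Psi_*(v,x)=v+(b\cdot x)\hat f.$$
Then $\Phi_*z=\tilde S$ and $\Psi_*^\top\hat f=\hat b$. For $j=0,\dots,n$, define operators $\Phi_j,\Psi_j$ on $X$ by
$$\Phi_j=\eta I\oplus\Theta_j^{1/2},\qquad\Psi_j^\top\Phi_j=\hat A_j-\Psi_*^\top T_j\Phi_* .$$
The operator $\Psi_*^\top T_j\Phi_*$ differs from $PT_jP\oplus0$ by at most $3\eta^2$. Thus $(\Psi_j-\Phi_j)^\top\Phi_j$ differs from $0\oplus R_j$ by at most $4\eta^2$. Multiplying by $\Phi_j^{-1}$ gives
$$\|\Psi_j-\Phi_j\|\le\|R_j\|\delta^{-1/2}+4\eta\le C_n\sqrt\delta.\tag{6}$$

Let $I_j:X\to V$ be an isometry whose range consists of smooth functions supported in a ball of radius $\rho$ inside $\Omega_j$. As $\rho\to0$, Poincaré's inequality shows that $I_j\to0$ as a map into $H$. Consequently, $I_j\to0$ weakly in $V$, and $\|T_iI_j-\delta_{ij}I_j\|\to0$ for $0\le i,j\le n$. Set
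$$\Phi=\Phi_*+\sum_jI_j\Phi_j,\qquad\Psi=\Psi_*+\sum_jI_j\Psi_j,\qquad V^r=\Phi X,\qquad W^r=\Psi X .$$
As $\rho\to0$,
$$\Psi^\top T_j\Phi\to\hat A_j,\qquad\Psi^\top\hat f\to\hat b,\qquad\Phi^\top\Phi\to\Phi_*^\top\Phi_*+\sum_j\Phi_j^2 .$$
The last limit is within $C_n\eta^2$ of the identity, and $\|\Psi-\Phi\|\le C_n\sqrt\delta$ by (6). For small $\delta$ and $\rho$, both maps are therefore injective, and the gap is at most $C_n\sqrt\delta\le\theta$. The dimension is at most $p^n+M\le C_\theta N$.

Since the reduced matrices converge and $\Phi\to\Phi_*$ as a map into $H$, the ROM is well defined for small $\rho$, and $S^r\to\tilde S$ in $C^1(U;H)$. This proves (1) for small $\rho$.

Finally, for small $\delta$ the symmetric part of $B(u)$ is at least $\frac12\kappa_-I$ on $U$, so $|B^{-1}b|\le C\eta^2$. Hence
$$\limsup_{\rho\to0}\ \sup_U\|S^r-\tilde S\|_V\le\sup_U\sum_j|\Phi_jz|\le C\eta .$$
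Together with (4), this gives the bound for the state error. □

## 4 Lower bounds

In this section, we construct a medium whose solutions have about $l^n$ independent components of size at least $e^{-Cl}$, for every $l$. We then derive both lower bounds from it. Throughout, $\delta<1$ is fixed with $U\subset D_\delta$.

### 4.1 A layered medium

For $l\in\mathbb N$, consider the grid of $l^n$ points
$$\Gamma_l=\Big\{\tfrac1{2nl}(l+\nu_1,\dots,l+\nu_n):\ \nu\in\{0,\dots,l-1\}^n\Big\}\subset\Delta .$$
We use the classical fact that a fine laminate has the arithmetic mean as its conductivity along the layers [9].

**Lemma 4.1.** *For every $a\ge1$ there are a partition, a constant $C_a>0$ and mutually orthogonal closed subspaces $V^{(l)}\subset V$, invariant under all $T_j$, with the following properties. Each $V^{(l)}$ contains orthonormal functions $\psi_{l,t}$, $t\in\Gamma_l$, such that*

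*(a) $\|T_j\psi_{l,t}-t_j\psi_{l,t}\|_V\le e^{-al}$ for $j=1,\dots,n$;*

*(b) each $\psi_\xi=\sum_t\xi_t\psi_{l,t}$, $\xi\in\mathbb R^{\Gamma_l}$, equals $\hat g$ for some $g$ with $\|g\|_H\le e^{C_al}|\xi|$.*

*Proof.* The partition depends only on $x_2$. Divide $(0,1)$ into intervals $I_{l,t}$ of length $2^{-l}l^{-n}$. Divide $I_{l,t}$ into $Q_l$ equal cells, and divide each cell among $\Omega_0,\dots,\Omega_n$ in the proportions $t_0,\dots,t_n$.

For a large integer $\lambda$, let $V^{(l)}$ consist of the functions $\cos(\pi\lambda^lx_1)g(x_2)$ in $V$. Orthogonality and invariance follow from cosine expansion in the variables other than $x_2$. Let $\psi=\psi_{l,t}$ be the normalized function whose profile $g$ is a fixed smooth bump rescaled to $I_{l,t}$. Then
$$\|\psi\|_H+\|\partial_2\psi\|_H\le C2^ll^n\lambda^{-l},\qquad\|\psi-\operatorname{div}\nabla\psi\|_H\le C\lambda^l .$$
The function $\psi$ satisfies the Neumann condition, and different $t$ give disjoint supports. This proves (b) and orthonormality.

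For large $\lambda$, the number $(T_j\psi-t_j\psi,v)$ differs by at most $\frac12e^{-al}\|v\|_V$ from
$$\int(1_{\Omega_j}-t_j)\,\partial_1\psi\,\partial_1v\,dx=\int\chi(x_2)\,\partial_2(v\,\partial_1^2\psi)\,dx .$$
Here $\chi$ is a primitive of $1_{\Omega_j}-t_j$ on $I_{l,t}$ with $|\chi|\le1/Q_l$, and we integrated by parts in $x_1$ and in $x_2$. Since $\psi$ does not depend on $Q_l$, a large $Q_l$ gives (a). □

Set $\varphi_l=l^{-n/2}\sum_t\psi_{l,t}$ and $F_\xi(u)=(A(u)^{-1}\varphi_l,\psi_\xi)$.

**Lemma 4.2.** *There is a constant $C_1$, independent of $a$, such that for all sufficiently large $a$, all $l$ and all $\xi\in\mathbb R^{\Gamma_l}$,*
$$\sup_U|F_\xi|\ge e^{-C_1l}|\xi|,\qquad\sup_U|\partial_1F_\xi|\ge e^{-C_1l}|\xi| .$$

*Proof.* Let $|\xi|=1$. By Lemma 4.1(a), $F_\xi$ differs on $D_\delta$ by at most $Cl^{n/2}e^{-al}$ from
$$R(u)=l^{-n/2}\sum_t\frac{\xi_t}{\ell_t(u)} .$$
By Cauchy's estimate, it suffices to prove lower bounds $e^{-Cl}$ for $R$ and $\partial_1R$.

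The coefficient of $u^\nu$ in $R$ is $\pm l^{-n/2}\frac{|\nu|!}{\nu!}\sum_t\xi_tt^\nu$. The Lagrange polynomials of $\Gamma_l$ are products of univariate ones. In each of these, the coefficients of the numerator have absolute sum at most $2^{l-1}$. The denominator has modulus at least $(4nl)^{-(l-1)}(l-1)!\ge e^{-Cl}$.

Thus each $\xi_tt_1$ is a combination of the sums $\sum_{t'}\xi_{t'}(t')^{\nu+e_1}$, $\nu\in[0,l)^n$, with coefficients of absolute sum at most $e^{Cl}$. Since $t_1\ge1/(2n)$, one of the coefficients of $u^{\nu+e_1}$ in $R$ has modulus at least $e^{-Cl}$. By Cauchy's estimate, $|R|$ and $|\partial_1R|$ both reach $e^{-Cl}$ on the ball $|u|\le1/2$. Both are bounded by $C$ on $D_\delta$, so (2) proves the claim. □

We fix a large integer $a$, subject to one further condition in Section 4.3, and set $\sigma_l=e^{-(C_a+1)l}$.

### 4.2 Proof of the lower bound in Theorem 2.4

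We use the counting method of Warren [15]. His theorem states that $s\ge P$ real polynomials of degree at most $D$ in $P$ variables attain at most $(4eDs/P)^P$ sign vectors in $\{\pm1\}^s$.

Take the partition of Lemma 4.1 and the source with $\hat f=\sum_l\sigma_l\varphi_l$. Then $\|f\|_H\le\sum_le^{-l}\le1$. Suppose that every choice of desired states admits an $\epsilon$-accurate ROM of dimension at most $N$, with any gap.

If $\hat y_i=\sigma_l\psi_\xi$ with $|\xi|\le1$, then $\|y_i\|_H\le1$ and
$$J_i=\tfrac12\|S\|_H^2-\sigma_l^2F_\xi+\text{const}.$$
By Lemma 4.2, the functions $\partial_1F_\xi$ form a space of dimension $l^n$. Choose $l^n$ points of $U$ that maximize the modulus of its interpolation determinant. The associated Lagrange functions are bounded by $1$ on $U$. By Lemma 4.2 again, any values of modulus at most $l^{-n}e^{-C_1l}$ at these points are attained with $|\xi|\le1$. Consequently, the values of $\partial_1J_i$ at these points can be prescribed independently in fixed intervals of length $e^{-C_2l}$, for some constant $C_2\ge1$.

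For a large integer constant $\Lambda$, let
$$\mathcal I=\{i:L_i^n>\Lambda N\},\qquad l_i=\lfloor L_i/(2C_2)\rfloor,\qquad m=\sum_{i\in\mathcal I}l_i^n .$$
For $i\in\mathcal I$ we have $l_i\ge L_i/(4C_2)$ and $e^{L_i/2}>4N$. Each interval at level $l_i$ therefore contains $2N$ values that are more than $2\epsilon_i$ apart. Choosing one value in each of the $m$ intervals, and $y_i=0$ for $i\notin\mathcal I$, gives $(2N)^m$ instances.

The reduced gradients for $i\in\mathcal I$ are determined by $n+1$ system matrices, a mass matrix, a right-hand side and $|\mathcal I|$ vectors. Padding smaller models with a decoupled block, we describe these by
$$P=(n+2)N^2+(|\mathcal I|+1)N$$
real variables. At each interpolation point, subtract from $\partial_1J_i^r$ each midpoint between consecutive prescribed values. Multiply by the fourth power of the determinant of the reduced system at that point. By Cramer's rule, this gives $m(2N-1)$ polynomials of degree at most $5N$.

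By (1), accurate ROMs for different instances produce different sign vectors, without zeros. If $m\ge P$, Warren's theorem yields
$$(2N)^m\le\big(10e(2N)^2m/P\big)^P,$$
which forces $m\le11P$. So $m\le11P$ in all cases.

For large $\Lambda$ we have $|\mathcal I|N\le(4C_2)^nm/\Lambda\le m/22$, and hence $m\le22(n+3)N^2$. It follows that
$$\sum_{i\in\mathcal I}L_i^n\le(4C_2)^nm\le(\Lambda N)^2 .$$
By definition, $h(\epsilon)\le\Lambda N$. □

### 4.3 Proof of Theorem 2.5

The upper bound follows from Lemma 2.7 with $p=\lceil CL_{\max}\rceil$ and Cauchy's estimate.

For the lower bound, assume $L_1=L_{\max}$. Set $L=\min\{L_1,\log(1/\theta)\}$ and $l=\lfloor L/\Lambda\rfloor$, where the large constant $\Lambda$ is chosen after $a$. We may assume $l\ge1$. The constants $c,C$ below are independent of $a$ and $\Lambda$. With $\varphi=\varphi_l$, choose
$$\hat y_1=\sigma_l\varphi,\qquad\hat f=e^{-L/2}\sigma_l\varphi .$$
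Consider an $\epsilon$-accurate ROM with gap at most $\theta\le e^{-L}$. Let $P=P_{V^r}$, and let $A_r(u)^{-1}$ be the Galerkin solution operator on $V^r$.

Since $\theta$ is small, the argument of Remark 2.2 shows that $S^r$ extends holomorphically to $D_\delta$, with norm at most $C\|\hat f\|_V$. For $v\in V^r$,
$$a(u;S^r-A_r^{-1}\hat f,v)=a(u;S^r-S,v-P_{W^r}v).$$
Hence $\|S^r-A_r^{-1}\hat f\|_V\le C\theta\|\hat f\|_V$ on $D_\delta$.

Define $\mathcal E=((A^{-1}-A_r^{-1})\varphi,\varphi)$. By (3), the functions $J_1^r-J_1$ and $e^{-L/2}\sigma_l^2\mathcal E$ differ on $D_\delta$ by at most $Ce^{-L/2}\sigma_l^2(e^{-L/2}+\theta)$. Cauchy's estimate and (1) give
$$|\nabla\mathcal E|\le e^{-L/2}\sigma_l^{-2}+Ce^{-L/2}\le Ce^{-L/4}\quad\text{on }U.\tag{7}$$

Next, we bound $\mathcal E(0)$. By (7) and (2), we have $|\mathcal E-\mathcal E(0)|\le Ce^{-cL}$ for complex $|u|\le1/2$. Comparing Taylor coefficients in $u_1$, with $T=T_1$ and $T_r=PT_1P$, yields
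$$|(T^j\varphi,\varphi)-(T_r^jP\varphi,P\varphi)|\le C2^je^{-cL},\qquad j\ge1 .$$
For $j=0$, the difference is $\mathcal E(0)$. We expand the powers $(I-T)^s$ and $(I-T_r)^s$, and use that the latter is nonnegative. Together with Lemma 4.1(a) and $t_1\ge1/(2n)$, this gives
$$\mathcal E(0)\le((I-T)^s\varphi,\varphi)+C3^se^{-cL}\le e^{-s/(2n)}+s\,l^{n/2}e^{-al}+C3^se^{-cL}.$$
Take $s=2nal$ and $\Lambda$ large. By (7), we obtain $\mathcal E\le Ce^{-al/2}$ on $U$.

By Galerkin orthogonality, $\mathcal E(u)$ is the squared energy norm of $(A^{-1}-A_r^{-1})\varphi$. Therefore
$$\operatorname{dist}(A(u)^{-1}\varphi,V^r)\le Ce^{-al/4},\qquad u\in U.$$
If $\dim V^r<l^n$, there is a unit vector $\xi$ with $\psi_\xi\perp V^r$, so $|F_\xi|\le Ce^{-al/4}$ on $U$. This contradicts Lemma 4.2 if $a$ was chosen large enough. Thus $\dim V^r\ge l^n\ge(L/(2\Lambda))^n$. □

## 5 Conclusion and outlook

For the diffusion-reaction problem of Section 2, we have determined the worst-case dimension needed to satisfy the gradient bounds of [1]. For Galerkin models, it is dictated by the smallest tolerance alone. Once the test space may differ from the trial space by any fixed positive angle, its order is $h(\epsilon)$. Each objective is then either resolved by a common Taylor space or uses about $L_i^n$ of the $N^2$ matrix entries, and no projection does better in order.

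These results concern the online dimension needed for (1). They do not bound the offline cost, and they do not exclude other ways of computing the Pareto set. The lower bounds use a finely layered medium, and simpler geometries can be easier [3]. Several questions remain open:

- Our basis functions contain strongly localized components, and the constant $C_\theta$ may be large. It would be useful to know how much of the saving survives on a given finite element mesh.
- Theorem 2.5 shows that $C_\theta$ must diverge as $\theta\to0$. We have not determined the joint dependence on $\theta$ and $\epsilon$.
- The embedding in Section 3.2 uses that every parameter is a diffusion coefficient. Variable advection and reaction coefficients require a different argument.

## References

[1] S. Banholzer, B. Gebken, M. Dellnitz, S. Peitz, S. Volkwein. ROM-based multiobjective optimization of elliptic PDEs via numerical continuation. arXiv:1906.09075, 2019.

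[2] M. Andersson, M. Passare, R. Sigurdsson. *Complex Convexity and Analytic Functionals*. Birkhäuser, 2004.

[3] M. Bachmayr, A. Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. *Math. Comp.* 86, 2017.

[4] A. Boralevi, J. van Doornmalen, J. Draisma, M. E. Hochstenbach, B. Plestenjak. Uniform determinantal representations. *SIAM J. Appl. Algebra Geom.* 1, 2017.

[5] T. Bui-Thanh, K. Willcox, O. Ghattas, B. van Bloemen Waanders. Goal-oriented, model-constrained optimization for reduction of large-scale systems. *J. Comput. Phys.* 224, 2007.

[6] C. Hillermeier. *Nonlinear Multiobjective Optimization*. Birkhäuser, 2001.

[7] L. Hörmander. *Notions of Convexity*. Birkhäuser, 1994.

[8] T. Keil, L. Mechelli, M. Ohlberger, F. Schindler, S. Volkwein. A non-conforming dual approach for adaptive trust-region reduced basis approximation of PDE-constrained optimization. arXiv:2006.09297, 2020.

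[9] G. W. Milton. *The Theory of Composites*. Cambridge University Press, 2002.

[10] P. Mlinarić, S. Gugercin. $\mathcal L_2$-optimal reduced-order modeling using parameter-separable forms. arXiv:2206.02929, 2022.

[11] M. Ohlberger, S. Rave. Reduced basis methods: success, limitations and future challenges. arXiv:1511.02021, 2015.

[12] M. S. Paterson, L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.* 2, 1973.

[13] S. Peitz, M. Dellnitz. Gradient-based multiobjective optimization with uncertainties. arXiv:1612.03815, 2016.

[14] D. Rim, G. Welper. Performance bounds for reduced order models with application to parametric transport. arXiv:2310.14391, 2023.

[15] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

## A Proof of Lemma 3.1

We construct an acyclic directed graph whose edges have weights $w_j$ or real constants. Let $E_0+\sum_jw_jE_j$ be its weighted adjacency matrix, with vertices in topological order. The entries of $(I-E_0-\sum_jw_jE_j)^{-1}$ are then sums of weights of paths. The *value* of a vertex is the sum over all paths to it from a fixed source.

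The graph has three layers. The first and third follow [4, Proposition 5.2]. The second allows different degrees to share vertices. Treating each degree separately would lose an unbounded factor.

*Decomposition of exponents.* Let $l$ range over the powers of two with $N\le l^n\le N^2$. Since $n\ge2$, we have $l\le N$. Choose $m=m(l)\in\{1,\dots,n-1\}$ with $l^m\le N\le l^{m+1}$. Then $s=l^{m+1}/N$ is a power of two in $[1,l]$. Define the sets of integer vectors
$$\Sigma_l=\{0\}\times[0,l)^{m-1}\times(s\mathbb Z\cap[0,l))\times\{0\}^{n-m-1},\qquad\mathcal B_l=\{0\}^m\times[0,s)\times[0,l)^{n-m-1}.$$
They have $N/l$ and $l^n/N$ elements, respectively. Every $\nu\in[0,l)^n$ has a unique decomposition
$$\nu=xe_1+\sigma+\beta,\qquad0\le x<l,\quad\sigma\in\Sigma_l,\quad\beta\in\mathcal B_l.\tag{8}$$
We call the elements of $\Sigma_l$ *seeds*, and we call coordinate $m+1$ the *height*.

*First layer.* Its vertex set is the union over $l$ of $\Sigma_l$, $[0,l)e_{m+1}$ and $[0,l)^m\times\{0\}^{n-m}$. Its size is at most $\sum_l(N/l+l+l^{m(l)})\le C_nN$. Every nonzero vertex $\alpha$ has a predecessor $\alpha-e_j$ in this set. We choose one and add an edge from it to $\alpha$ with weight $w_j$. With $0$ as the source, $\alpha$ has the value $w^\alpha$.

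*Second layer.* A seed in $\Sigma_l$ has *type* $j\ge0$ if its height lies in $[2^{-j-1}l,2^{-j}l)$. If this type occurs, there are exactly $2^{-j-1}N/l$ such seeds.

For each $m$, each $j$ with $2^{j+1}\le N$ and each residue modulo $j+2$, we introduce a path with $2^{-j-1}N$ vertices. All its edges have weight $w_1$. These paths have at most $n\sum_j(j+2)2^{-j-1}N=3nN$ vertices in total.

The seeds of type $j$ in $\Sigma_l$ use the path belonging to $m(l)$, $j$ and the residue of $\log_2l$. We divide this path into blocks of $l$ consecutive vertices and assign one block to each seed. An edge of weight $1$ leads from the seed to the first vertex of its block. Each path receives at most $\sum_lN/l\le2N$ such edges.

Let $v_{\sigma,x}$ be the value at position $x\in[0,l)$ in the block of $\sigma\in\Sigma_l$. It equals $w_1^xw^\sigma$ plus at most $2N$ further monomials. Each of these comes from another seed $\sigma'\in\Sigma_{l'}$ on the same path, and there are three cases:

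- If $l'=l$, the seed belongs to an earlier block, so the monomial is divisible by $w_1^l$.
- If $l'>l$, then $l'\ge2^{j+2}l$. The height of $\sigma'$ is at least $2l$, so the monomial is divisible by $w_{m+1}^l$.
- If $l'<l$, then $l'\le2^{-j-2}l$. The height of $\sigma'$ is less than half the height of $\sigma$.

For seeds of height zero, we let $v_{\sigma,x}=w_1^xw^\sigma$ be the value of the corresponding vertex in the first layer.

*A well-conditioned basis.* For $\nu$ as in (8), let $p_\nu=w^\beta v_{\sigma,x}$. We work modulo the ideal $(w_1^l,\dots,w_n^l)$. If $\sigma$ has height zero, then $p_\nu=w^\nu$. Otherwise $\nu_{m+1}<\sigma_{m+1}+s\le2\sigma_{m+1}$. In that case, $p_\nu-w^\nu$ is a sum of at most $2N$ monomials of height at most
$$\nu_{m+1}-\tfrac12\sigma_{m+1}\le\tfrac34\nu_{m+1}.$$
The map $w^\nu\mapsto p_\nu$ thus has the form $I+Z$. Here $Z$ has norm at most $2N$ for the $\ell^1$-norm of coefficients, and its nilpotency index is $O(\log(2N))$. By the Neumann series, $(I+Z)^{-1}$ has norm at most $\exp(C\log^2(2N))$. For $l=l_i$, we therefore obtain
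$$G_i\equiv\tilde G_i:=\sum_\nu\gamma_{i\nu}p_\nu,\qquad\sum_\nu|\gamma_{i\nu}|\le\exp(C\log^2(2N)).$$
The coefficients of the polynomial $\tilde G_i$ satisfy a bound of the same form.

*Third layer.* For each $i$, take a copy of $\mathcal B_{l_i}$. Give every nonzero vertex $\beta$ one outgoing edge to some $\beta-e_j$, with weight $w_j$. This layer has $\sum_il_i^n/N\le N$ vertices. For every $\nu$ as in (8), add an edge of weight $\gamma_{i\nu}$ from the vertex with value $v_{\sigma,x}$ to $\beta$. The vertex $0$ of the $i$-th copy then has the value $\tilde G_i$. Let $b_0$ and $b_i$ be the unit vectors of the source and of this vertex. This proves (b).

*Norms.* For each $j\ge1$, a vertex has at most one incoming and one outgoing edge of weight $w_j$. Hence $\|E_j\|\le1$. These edges stay within a layer, whereas every constant edge leads to a higher layer.

We finally rescale the three layers by $1$, $\lambda$ and $\lambda^2$, where $0<\lambda<1$. This leaves $E_1,\dots,E_n$ and $b_0$ unchanged and multiplies every constant weight by at most $\lambda$. The outputs are preserved if $b_1,\dots,b_q$ are multiplied by $\lambda^{-2}$. The absolute sum of all constant weights before rescaling is at most $\exp(C\log^2(2N))$. Choosing $\lambda=\tau\exp(-C\log^2(2N))$ gives (a). □
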